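\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Hall}{H_{\mathrm{all}}}
\newcommand{\Hcell}{H_{\mathrm{cell}}}
\newcommand{\ciL}{\mathrm{ci}_L}
\newcommand{\ciU}{\mathrm{ci}_U}
\newcommand{\Search}{\texttt{Search}}
\newcommand{\Repair}{\texttt{Repair}}
\newcommand{\Windows}{\texttt{Windows}}
\newcommand{\Shared}{\texttt{SharedList}}
\newcommand{\Prune}{\texttt{Prune}}
\newcommand{\TM}{\texttt{TableMech}}

\title{Order-Optimal Differentially Private Medians and Confidence Intervals\\ for Tables of Overlapping Subgroups}
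\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Official statistics often report the median of one variable, such as income, for many overlapping subgroups. Suppose the variable takes $N$ values, there are $G$ subgroups, and each record belongs to at most $d$ of them. Dividing the privacy budget into $d$ parts makes the error depend on the product $d\log N$. We give a polynomial-time algorithm that, with probability $0.9$, releases all $G$ medians with rank error $O(H/\eps)$ under $\eps$-differential privacy and $O(\sqrt{H/\rho})$ under $\rho$-concentrated differential privacy, where $\eps,\rho\le1$ and
\[H=d\log(2G/d)+\log N .\]
For tables of $d$ characteristics with $c\ge2$ categories each, and enough records, both bounds are optimal up to constant factors. For these tables we also determine the optimal error of an individual cell, which is obtained by replacing $H$ with $d\log\min(c,N)+\log N$. The algorithm yields non-parametric confidence intervals that are valid in finite i.i.d.\ samples. When every category has probability at least $1/(2c)$, these intervals have minimax-optimal order of accuracy on the quantile scale. The constants are not optimized.
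\end{abstract}

\section{Introduction}

A statistical agency rarely publishes a single median. A typical product is a table that lists median income by age, by household type, by region and so on, with a margin of error for every entry. Each household appears once under every characteristic, so the entries compete for the same privacy budget.

Drechsler, Globus-Harris, McMillan, Sarathy and Smith \cite{DGMSS} developed non-parametric differentially private (DP) confidence intervals for one median. Their motivating application is a Census Bureau table of this kind. To produce it, they give each characteristic an equal share of the budget, and in their conclusion they describe such a division as unavoidable.

Division is expensive for medians. Even one median of a variable with $N$ possible values has rank error of order $(\log N)/\eps$, because the algorithm has to find out where in the range the data lie. After a division into $d$ shares, this becomes $(d\log N)/\eps$. If the $d$ medians concern different variables, the usual packing argument \cite{HT10} shows that the product is necessary. In a table, however, they concern the same variable, and a household has only one income. We ask whether the cells can share the cost of locating their medians, even though these may lie in unrelated places.

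We show that they can, and we determine by how much. Throughout, $\eps,\rho\le 1$, and in this summary the failure probability is a small constant.
\begin{itemize}
\item For any table with $G$ cells in which a record lies in at most $d$ cells, all medians can be released with rank error $O((d\log(2G/d)+\log N)/\eps)$. Under concentrated DP the error is $O(\sqrt{(d\log(2G/d)+\log N)/\rho})$. The bounds hold for every data set and do not depend on its size (Theorem~\ref{thm:upper}).
\item For $d$ characteristics with $c$ categories each and enough records, these bounds are optimal up to constants. If accuracy is required only cell by cell, the optimal rate has $d\log\min(c,N)+\log N$ in the numerator (Theorem~\ref{thm:lower}).
\item For an arbitrary table with $G\ge100$ cells, any mechanism for the cell counts can be turned into one for the cell medians. The overhead consists of logarithms of $G$, and the range enters only additively (Theorem~\ref{thm:general}).
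\item Under i.i.d.\ sampling we obtain a valid confidence interval in every cell. For $d$ characteristics with $c$ categories, each of probability at least $1/(2c)$, their accuracy on the quantile scale has the optimal order (Theorem~\ref{thm:ci}).
\end{itemize}

Table~\ref{tab:rates} gives the rates for a bounded number of categories. When $d$ and $\log N$ are comparable, the error under pure DP falls from order $(\log N)^2/\eps$ to order $(\log N)/\eps$. Under concentrated DP, the cell size at which privacy error drops to the level of sampling error falls from order $d(\log N)^2/\rho$, for the worst-case margin of the method recommended in \cite{DGMSS}, to order $(d+\log N)/\rho$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & $\eps$-DP & $\rho$-CDP\\
\hline
Divided budget, exponential mechanism \cite{DGMSS} & $d\log N/\eps$ & $\sqrt{d/\rho}\,\log N$\\
Divided budget, best possible mechanism & $d\log N/\eps$ & $\sqrt{d\log N/\rho}$\\
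This paper (upper and lower bound) & $(d+\log N)/\eps$ & $\sqrt{(d+\log N)/\rho}$\\
\hline
\end{tabular}
\caption{Order of the worst-case rank error of a cell, for $d$ characteristics with a bounded number of categories. The last row also holds for the maximum over all cells.}
\label{tab:rates}
\end{table}

Section~\ref{sec:prelim} gives definitions and reviews earlier work. Section~\ref{sec:design} states the main results and Section~\ref{sec:algs} outlines the algorithms. Section~\ref{sec:ci} treats confidence intervals. Exact specifications and proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change from line to line, and $u\lesssim v$ means $u\le Cv$.

\subsection{Differential Privacy}

Two data sets of the same public size $n$ are \emph{neighbors} if one results from the other by replacing a record.

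\begin{definition}[\cite{DMNS06,BS16}]
A mechanism is $\eps$-DP if, for all neighbors, the probabilities that it assigns to any event differ by a factor of at most $e^\eps$. It is $\rho$-concentrated DP ($\rho$-CDP) if, for all neighbors and all $\lambda>1$, the R\'enyi divergence of order $\lambda$ between its output distributions is at most $\lambda\rho$.
\end{definition}

We treat the two notions together. A mechanism \emph{has cost $b$} if it is $b$-DP, in which case we put $\gamma=1$, or $b$-CDP, in which case we put $\gamma=1/2$. For the overall budget $b\in(0,1]$ we write
\[R(H)=(H/b)^\gamma .\]
Thus $R(H)$ is either $H/\eps$ or $\sqrt{H/\rho}$. We use three standard facts.

\begin{lemma}[\cite{DMNS06,BS16}]\label{lem:basic}
\begin{enumerate}
\item[(i)] Costs add under adaptive composition. This also holds for each fixed pair of neighbors, so a step whose input is the same on both contributes nothing for that pair.
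\item[(ii)] A statistic that changes by at most $1$ between neighbors can be released at any cost $b'>0$ by adding Laplace or Gaussian noise $Z$. For all $p\in(0,1)$, this noise satisfies $\Pr(|Z|>(\log(2/p)/b')^\gamma)\le p$.
\item[(iii)] If two data sets differ in at most $s$ records, the Kullback--Leibler divergence between the outputs of a mechanism of cost $b$ is at most $b\,s^{1/\gamma}$.
\end{enumerate}
\end{lemma}

To \emph{measure} a statistic means to release it as in (ii).

\subsection{Tables of Medians}

Let $N\ge2$ and $1\le d\le G$. A record is a pair $(y_i,A_i)$, where $y_i\in[N]$ is its value and $A_i\subseteq[G]$ is the set of cells to which it belongs. We require $|A_i|\le d$. Both parts of the record are confidential. In the terminology of \cite{DGMSS}, $N$ is the length of the range divided by the granularity.

The main example is the \emph{$(d,c)$-table}. It has $d$ characteristics with $c\ge2$ categories each, and one cell for every category of every characteristic. So $G=cd$, and each record lies in exactly $d$ cells.

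Let $n_g$ be the number of records in cell $g$, and let
\[F_g(t)=\#\{i: g\in A_i,\ y_i\le t\}\quad(1\le t<N),\qquad F_g(0)=-\infty,\qquad F_g(N)=+\infty .\]
Each cell has a \emph{target rank} $\tau_g=\tau_g(n_g)$, given by a public function whose increments lie in $[0,1]$. For the median, $\tau_g=n_g/2$.

\begin{definition}
The \emph{rank error} of $t\in[N]$ in cell $g$ is
$\err_g(t)=\max\{0,\ \tau_g-F_g(t),\ F_g(t-1)-\tau_g\}$.
\end{definition}

For $0\le\tau_g\le n_g$ this is the usual rank error. The infinite boundary values make $1$ or $N$ a correct answer when the target is outside this interval. The first $t$ with $F_g(t)\ge\tau_g$ always has error zero. Replacing a record affects at most $2d$ cells and changes each finite $F_g(t)-\tau_g$ by at most $1$. Directly from the definition,
\begin{equation}\label{eq:move}
\err_g(t')\le \err_g(t)+F_g(t)-F_g(t')\qquad\text{for }1\le t'\le t<N .
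\end{equation}

\subsection{Related Work}\label{sec:related}

Work on private uncertainty statements since \cite{DGMSS} includes resampling methods \cite{CDK24,SSVL25,PSLM26} and intervals for the error of a private sample median \cite{HLZKH26}. Another line of work releases many quantiles of one data set \cite{GJK21,KSS22,IBK25}. It relies on the quantiles being ordered, so that the data can be cut into disjoint pieces. Medians of overlapping subgroups come in no known order, and one record can be close to $d$ of them.

The closest results concern private partitions of an ordered domain. Dwork, Naor, Reingold and Rothblum \cite{DNRR15} cut the range into roughly $n$ pieces with few records inside each; see also \cite{BNSV15}. Partitioning the pooled data and then dividing the budget gives error $O((d\log(nG)+\log N)/\eps)$. This improves on plain division only when $\log n$ is much smaller than $\log N$. Henzinger, Sricharan and Steiner \cite{HSS25} use adaptive partitions for continually released histograms. In their bounds the logarithm of the stream length is added to the dimension, and this is the nearest precedent for an additive bound like ours. Their dimension is the total number of counters, and it carries polylogarithmic factors. We are not aware of earlier matching bounds for tables of medians under either privacy notion.

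Several of our building blocks have antecedents. Lemma~\ref{lem:search} is noisy binary search \cite{KK07} in the form of Gretta and Price \cite{GP24}. Such searches have been used for privacy before \cite{ABG25,SS25}, and we include a proof only for completeness. The idea of avoiding a union bound by correcting the worst answers comes from work on counting queries \cite{SU16,GKM21}. Growing a tree from its heaviest nodes is a standard way to find heavy hitters \cite{BNST17}. The lower bounds are information-theoretic packing arguments in the spirit of \cite{HT10,BS16}. The main new ingredient is the pruning step of Section~\ref{sec:prune}.

\section{Designing DP Tables}\label{sec:design}

\subsection{Why the obvious approaches lose}

A cell with budget $\eps/d$ and error allowance $O(d/\eps)$ can reliably choose among only a constant number of candidate values. To avoid the product $d\log N$, we therefore have to hand each cell a very short list that contains a good answer.

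One list for all cells cannot be that short, since the $G$ medians may all be different. Separate lists, found independently, bring back the factor $\log N$. Two extreme cases suggest a way out. If the same few records are close to many medians, then a few common candidates serve all these cells. If every record is close to only a few medians, then it can give each of those cells much more than a $1/d$ share of its budget. Our algorithm sorts the records into these two kinds and handles each kind in its own way.

\subsection{Paying for the range once}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $1\le d\le G$, $N\ge2$, $b\in(0,1]$ and $\beta\in(0,1/2]$, and fix any targets. There are mechanisms of cost $b$ whose outputs $\hat t_1,\dots,\hat t_G$ satisfy, respectively, the following on every data set.
\begin{enumerate}
\item[(a)] With probability at least $1-\beta$,
\[\max_g\err_g(\hat t_g)\le C\,R\Big(d\log\frac{G}{d\beta}+\log N\Big).\]
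\item[(b)] For each $g$, with probability at least $1-\beta$,
\[\err_g(\hat t_g)\le C\,R\Big(d\log\frac{\min(G/d,\,N)}{\beta}+\log N\Big).\]
\end{enumerate}
Both use $\mathrm{poly}(n,G,\log N,1/\beta)$ arithmetic operations and Laplace or Gaussian draws.
\end{theorem}

For the $(d,c)$-table put
\[\Hall=d\log c+\log N,\qquad \Hcell=d\log\min(c,N)+\log N .\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider a mechanism of cost $b\le1$ for the medians of the $(d,c)$-table on $n$ records.
\begin{enumerate}
\item[(a)] Let $n\ge5cR(\Hall)$. If on every data set all cells together have error at most $k$ with probability at least $0.9$, then $k+1\ge R(\Hall)/C$.
\item[(b)] Let $n\ge5cR(\Hcell)$. If on every data set each cell has error at most $k$ with probability at least $0.9$, then $k+1\ge R(\Hcell)/C$.
\end{enumerate}
\end{theorem}

The first term of $\Hall$ is already needed for $N=2$, where a median only compares two counts. The second is already needed for one characteristic. Up to a constant, nothing more is lost by facing both difficulties at once. By contrast, any scheme that treats the characteristics separately gives one of them a budget of at most $b/d$. Theorem~\ref{thm:lower}, applied to that characteristic alone, then forces a worst-case error of order $R(d\log N)$.

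Part (b) also marks the limit of sharing. If $c\ge N$, dividing the budget is optimal for the cell-by-cell error.

For tables with special structure, such as geographic hierarchies or cross-classifications, the counts can sometimes be released more accurately than $d$ suggests. Such gains carry over to medians.

\begin{theorem}[Arbitrary tables]\label{thm:general}
Let $G\ge100$ and $b\le 1$, and let the sets $A_i$ be restricted to any family of subsets of $[G]$ that contains $\emptyset$. Suppose a mechanism of cost $b/(44\log_2G)$ releases $n_1,\dots,n_G$ with maximum error $E$, except with probability $G^{-12}$, on every data set of size $n$. Then a mechanism of cost $b$ releases all medians with rank error at most $C(E\log G+R(\log N))$, except with probability $2/G$.
\end{theorem}

\section{Algorithms}\label{sec:algs}

The mechanism keeps a public list $T_g\subseteq[N]$ of candidates for each cell. We call the lists \emph{$e$-good} if each $T_g$ contains a point with $\err_g\le e$. The cost bounds below hold on all inputs. Goodness is needed only for accuracy.

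From here on $c=G/d$. In Lemmas~\ref{lem:windows}--\ref{lem:prune} we assume $c\ge2$, which can be arranged by adding empty cells.

\subsection{Searching many lists, \Search{} and \Repair}

A \emph{search problem} of length $M$ is a sequence of statistics $f_1\le\dots\le f_M$. Each of them either changes by at most $1$ between neighbors or is an infinite constant. Put $f_0=-\infty$ and $f_{M+1}=+\infty$, and define
\[\loss(j)=\max\{0,-f_j,f_{j-1}\},\qquad j\in[M+1].\]
An index of small loss is an approximate zero crossing.

\begin{lemma}[\Search]\label{lem:search}
Let $b'>0$ and $p\in(0,1/2]$. At cost $b'$ one can find an index whose loss is at most $C(\log(M/p)/b')^\gamma$ with probability at least $1-p$.
\end{lemma}

If we solve $Q$ problems independently, a union bound introduces a factor $\log Q$. \Repair{} reduces it by grouping the problems into nested blocks and solving the apparently worst part of each block a second time.

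\begin{lemma}[\Repair]\label{lem:repair}
Consider $Q$ search problems of length at most $M$, of which at most $D$ differ between any two neighbors, where $1\le D\le Q$. Let $b'>0$ and $p\in(0,1/2]$. At cost $b'$ one can answer all of them so that, with probability at least $1-p$, every loss is at most
\[C\Big(\frac{D}{b'}\log\frac{MQ}{Dp}\Big)^\gamma .\]
\end{lemma}

Two searches per cell bracket a good candidate.

\begin{lemma}[\Windows]\label{lem:windows}
Let the lists have size at most $M$, and suppose $t_g^*\in T_g$ has $\err_g(t_g^*)\le e$ for every $g$, where $e$ is public. Let $b'>0$, $p\in(0,1/2]$ and $\Delta=C(d\log(cM/p)/b')^\gamma$. At cost $b'$ one can find $\ell_g,u_g\in T_g$ such that, with probability at least $1-p$, the following hold for all $g$:
\begin{enumerate}
\item[(i)] $\ell_g\le t_g^*\le u_g$ and $\err_g(\ell_g)\le e+3\Delta$;
\item[(ii)] the \emph{window} $\{i:g\in A_i,\ \ell_g<y_i<u_g\}$ contains at most $2e+6\Delta$ records.
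\end{enumerate}
\end{lemma}

Once the endpoints are public, the windows that contain a record are determined by that record alone. This is what keeps the sensitivity of the later steps small.

\subsection{Removing the range, \Shared}

\Shared{} first computes very rough windows on the whole range. It pools the records in these windows and follows the heaviest branches of a wide tree over $[N]$. The pool is small, so few branches suffice. The roughness of the windows affects only the length of the resulting list.

\begin{lemma}[\Shared]\label{lem:shared}
Let $B=\max(G^3,\lceil\log_2N\rceil)$. At cost $b$ one can find a set $T^0\subseteq[N]$ of size at most $2B^3$. With probability at least $1-2/G$, it contains for every cell a point of rank error at most $CR(\log N)$.
\end{lemma}

\subsection{Shortening the lists, \Prune}\label{sec:prune}

Suppose the lists have length $M$, and compute windows from them. Call a record \emph{crowded} if it lies in more than $d/\mathrm{polylog}(M)$ windows. The windows are small, so crowded records are few, and $c\cdot\mathrm{polylog}(M)$ common cut points divide them finely. An uncrowded record affects few cells. Each cell can therefore afford $\mathrm{polylog}(M)$ accurate searches of its own to divide the uncrowded records in its window. The two kinds of cut points form the new list.

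\begin{lemma}[\Prune]\label{lem:prune}
There is an absolute constant $c_0$ with the following property. Suppose $c_0\le c\le\sqrt d$ and $|T^0|\le d^{15}$. Let $M=2^L$ for an integer $L$, with $c^4\le M\le d^{30}$. Given $e$-good lists $T_g\subseteq T^0$ of size at most $M$, with $e$ public, one can find at cost $3b/L$ lists $T_g'\subseteq T^0$ of size at most $\sqrt M$. With probability at least $1-3/M$ they are $e'$-good, where
\[e'+R(d)=(1+C/L)\,(e+R(d)).\]
\end{lemma}

\subsection{The combined algorithm, \TM}

\TM{} runs \Shared. If necessary, it then applies \Prune{} until the lists are shorter than $c^4$. Finally it runs \Windows{} and reports the left endpoints. Each round of \Prune{} halves $L$, and both its cost and its relative loss of accuracy are proportional to $1/L$. The totals are therefore geometric sums.

\section{Application to Confidence Intervals}\label{sec:ci}

Now let the records be i.i.d.\ from a population $P$. For a cell of positive probability, let $P_g$ be the conditional law of $y$ and let $m_g$ be its lower median. Fix $\alpha\in(0,1/2]$ and $\beta\in(0,\alpha)$. Let $r(v)$ be the largest integer $r\ge0$ with $\Pr(\Bin(v,1/2)<r)\le(\alpha-\beta)/2$, and put $r=r(n_g)$.

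The non-private interval at level $1-\alpha+\beta$ is $[y_{(r)},y_{(n_g-r+1)}]$. Here the order statistics are taken within the cell, and indices out of range are read as the values $1$ and $N$.

Without assumptions on $P$, accuracy is naturally measured on the quantile scale. Call $t$ \emph{$w$-central} if $P_g(y<t)\le\frac12+w$ and $P_g(y\le t)\ge\frac12-w$. An interval has \emph{spread at most $w$} if both its endpoints are $w$-central.

\begin{theorem}\label{thm:ci}
Let $b\le1$.
\begin{enumerate}
\item[(a)] There are an integer $k\le CR(d\log(\min(G/d,N)/\beta)+\log N)$ and a mechanism of cost $b$ that outputs an interval for each cell, with the following properties. For all $P$ and $n$ and each cell $g$ of positive probability, the interval contains $m_g$ with probability at least $1-\alpha$. On every data set, with probability at least $1-\beta$, it is contained in
\[[\,y_{(r-2k-1)},\ y_{(n_g-r+2k+2)}\,].\]
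\item[(b)] Consider the $(d,c)$-table and the populations in which every cell has probability at least $1/(2c)$. Among valid mechanisms of cost $b$, the smallest spread that can be guaranteed with probability $0.9$, for each cell and each such population, is of order
\[\min\Big\{1,\ \sqrt{\frac cn}+\frac cn\,R(\Hcell)\Big\}.\]
The constants depend only on $\alpha$. The mechanism in (a), with $\beta=\min(\alpha/2,0.01)$, attains this order.
\end{enumerate}
\end{theorem}

Thus the private intervals have the non-private order of spread once the average cell size $n/c$ reaches order $R(\Hcell)^2$. For real-valued data whose cell medians lie in a known range, one clips the values and rounds them up to a grid. Rounding up commutes with the lower median, so validity is retained after moving the lower endpoint down by one grid step.

\section{Conclusion}

For a table of medians of one variable, the number of characteristics and the size of the range contribute additively to the price of privacy. For $(d,c)$-tables we have determined this price up to constants, under both pure and concentrated DP, for single cells as well as for the whole table.

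These results concern orders of magnitude. We have not run experiments. The constants in \Prune{} are large, and at the size of current Census tables we would expect \Shared{} to be the more relevant component. Our intervals combine sampling error and privacy error by a union bound, so they are conservative, and they assume i.i.d.\ sampling. The lower bounds do not cover approximate DP. It is also open how far the logarithms of $G$ in Theorem~\ref{thm:general} can be reduced for specific structured tables.

\appendix
\section*{Appendix}

\section{Details: \Search, \Repair{} and \Windows}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
\emph{Algorithm.} Let $m$ be the least multiple of $10$ that is at least $10\log_2(M+1)$ and at least $50\log(2/p)$. Give each index in $[M+1]$ weight $1$, and repeat the following $m$ times.
\begin{enumerate}
\item Choose $j$ such that each of $\{i\le j\}$ and $\{i\ge j\}$ carries at least half the weight.
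\item Measure $f_j$ at cost $b'/(2m)$. If the result is nonnegative, halve the weights on $\{i\ge j\}$. Otherwise halve those on $\{i\le j\}$.
\end{enumerate}
Sort the $m$ chosen indices, with repetitions, and take those in positions $m/10,2m/10,\dots,m$. Measure their ten losses at cost $b'/20$ each, and return the index with the smallest result. The total cost is $b'$. The weights are piecewise constant with at most $m+1$ pieces, so the algorithm needs only $\mathrm{poly}(m)$ operations and evaluations of $f$.

\emph{Accuracy.} Let $j^*$ be the first index with $f_{j^*}\ge0$. Every round multiplies the total weight by at most $3/4$. Hence the weight of $j^*$ is halved at least
\[m\log_2(4/3)-\log_2(M+1)\ge0.3m\]
times. Put $\delta=(2m\log(20)/b')^\gamma$. Each noise variable exceeds $\delta$ in absolute value with probability at most $0.1$. By Hoeffding's inequality, at most $0.2m$ of them do so, except with probability $e^{-m/50}\le p/2$.

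Consider a round with noise at most $\delta$ in absolute value and $\loss(j)>\delta$. If $f_j<-\delta$, the result is negative and $j^*>j$. If $f_{j-1}>\delta$, the result is positive and $j^*<j$. In neither case is the weight of $j^*$ halved. So at least $m/10$ rounds choose an index of loss at most $\delta$.

The indices of loss at most $\delta$ form an interval. These choices are therefore consecutive in the sorted sequence, and one of the ten finalists is among them. Except with probability $p/2$, the last ten noise variables are all at most $(20\log(40/p)/b')^\gamma$ in absolute value. The returned loss then exceeds $\delta$ by at most twice this amount.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
\emph{Algorithm.} Put $a=\lceil4Q/(Dp)\rceil\ge8$ and
\[a_i=2^ia,\qquad s_0=1,\quad s_i=a_is_{i-1},\qquad p_i=a_{i+1}^{-4},\qquad b_i=\frac{4^ib'}{32D}.\]
A call of level $i$ solves a block of $s_i$ problems. Its \emph{loss} is the largest loss of its answers, which for fixed answers is a statistic of sensitivity $1$ or an infinite constant. A call of level $0$ runs \Search{} with cost $b'/(8D)$ and failure probability $p_0$. A call of level $i\ge1$ proceeds as follows.
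\begin{enumerate}
\item Split the block into $a_i$ equal sub-blocks. Make a call of level $i-1$ on each, and measure its loss at cost $b_i$.
\item Make a fresh call of level $i-1$ on the sub-block with the largest measurement, and measure its loss at cost $b_i$. For this sub-block keep the answers with the smaller measurement.
\end{enumerate}
Choose $I\ge0$ with $s_I\le Q<s_{I+1}$. Add data-independent problems until their number $Q'\le2Q$ is a multiple of $s_I$. Make one call of level $I$ on each of the resulting blocks, of which there are at most $a_{I+1}$.

\emph{Privacy.} The total number of calls of level $j$ is
\[\frac{Q'}{s_j}\prod_{i=j+1}^I\Big(1+\frac1{a_i}\Big)\le\frac{Q'}{s_j}\,e^{1/a},\]
and each is measured at most once, at cost $b_{j+1}$.

Fix two neighbors. Exactly $Q'$ calls of level $0$ lie outside all repeated calls. They are attached to fixed problems, and at most $D$ of these problems differ. There are at most $Q'(e^{1/a}-1)\le4Q/a\le D$ other calls of level $0$, and we charge all of them. Level $0$ and its measurements therefore cost at most $2D\cdot b'/(4D)=b'/2$.

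For $j\ge1$ we have $s_j\ge2a\cdot16^{j-1}$, so there are at most $4Q/s_j\le D/(2\cdot16^{j-1})$ calls of level $j$. Their measurements cost at most $(b'/4)\sum_{j\ge1}4^{1-j}=b'/3$ in total.

\emph{Accuracy.} Let $\delta_0$ be the bound of Lemma~\ref{lem:search} for a call of level $0$. Put
\[\nu_i=\big(\log(4(a_i+1)/p_i)/b_i\big)^\gamma,\qquad \delta_i=\delta_{i-1}+2\nu_i .\]
We show by induction that a call of level $i$ has loss above $\delta_i$ with probability at most $p_i$, whatever happened before it. Say that such a call \emph{fails}.

Two or more of the $a_i+1$ subordinate calls fail with probability at most $a_i^2p_{i-1}^2=a_i^{-6}\le p_i/2$, since $a_i\ge16$. Some measurement is off by more than $\nu_i$ with probability at most $p_i/2$. Suppose neither event occurs.

For the repeated sub-block, one of the two calls has loss at most $\delta_{i-1}$. The retained one therefore has loss at most $\delta_{i-1}+2\nu_i$. If a call on another sub-block failed, its measurement was no larger than that of the first call on the repeated sub-block, which did not fail. Its loss is then also at most $\delta_{i-1}+2\nu_i$. This completes the induction.

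All calls of level $I$ succeed except with probability $a_{I+1}p_I\le p$. Finally,
\[\delta_I\lesssim\Big(\frac{D\log(Ma)}{b'}\Big)^\gamma+\sum_{i\ge1}\Big(\frac{D(i+\log a)}{4^ib'}\Big)^\gamma\lesssim\Big(\frac{D}{b'}\log\frac{MQ}{Dp}\Big)^\gamma.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:windows}]
For each cell form two search problems. The first runs over $t\in T_g$ in increasing order, with values $F_g(t)-\tau_g+e+2\Delta$. The second runs over $T_g$ in decreasing order, with values $\tau_g-F_g(t-1)+e+2\Delta$. Apply Lemma~\ref{lem:repair} with $Q=2G$ and $D=4d$, and choose the constant in $\Delta$ so that its loss bound is at most $\Delta$. Let $\ell_g$ and $u_g$ be the points returned. An index past the end of a list is replaced by the last point.

Suppose all losses are at most $\Delta$. In the first problem the value at $t_g^*$ is at least $2\Delta$, while the value just before the returned index is at most $\Delta$. Hence the returned index is within the list and $\ell_g\le t_g^*$. The value at $\ell_g$ is at least $-\Delta$, so $F_g(\ell_g)\ge\tau_g-e-3\Delta$. In the same way, $u_g\ge t_g^*$ and $F_g(u_g-1)\le\tau_g+e+3\Delta$.

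Since $F_g(\ell_g-1)\le F_g(t_g^*-1)\le\tau_g+e$, claim (i) follows. A nonempty window has $F_g(u_g-1)-F_g(\ell_g)$ records, which gives (ii).
\end{proof}

\section{Details: \Shared}

\begin{proof}[Proof of Lemma~\ref{lem:shared}]
\emph{Algorithm.} If $N\le B$, return $[N]$. Otherwise let $h=\lceil\log N/\log B\rceil$, so that $h\le B$ and $h\log B\le2\log N$.
\begin{enumerate}
\item Run \Windows{} with $T_g=[N]$, $e=0$, $p=1/G$ and cost $b/2$. Let $Y$ be the multiset of values of the records that lie in at least one window.
\item Consider the $B$-ary tree of intervals over $[B^h]$, and retain its root. On each of the $h$ following levels, \emph{inspect} the children of the retained nodes by measuring, at cost $b/(4h)$ each, how many points of $Y$ they contain. Retain the $B$ nodes with the largest results.
\item Let $T^0$ consist of all $\ell_g$ and $u_g$, together with those left endpoints of inspected nodes that lie in $[N]$.
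\end{enumerate}
At most $hB^2\le B^3$ nodes are inspected, so $|T^0|\le B^3+2G\le2B^3$.

\emph{Privacy.} The nodes of a level are disjoint. Given the windows, replacing a record changes at most two counts per level, each by at most one. Step 2 thus costs at most $b/2$.

\emph{Accuracy.} Let $t_g^*$ have error zero, and suppose Step 1 succeeds. Since $d\log(cNG)\lesssim G^2\log N$, we have $|Y|\le6G\Delta\lesssim G^3R(\log N)$. Hence $|Y|/B\lesssim R(\log N)$. Except with probability $1/G$, all noise in Step 2 is bounded by
\[\nu=\big(4h\log(2GB^3)/b\big)^\gamma\lesssim R(\log N).\]
If an inspected node with $z$ points is not retained, then $B$ disjoint nodes each contain at least $z-2\nu$ points. So $z\le|Y|/B+2\nu\lesssim R(\log N)$.

Fix $g$. If $t_g^*=u_g$, or if the leaf $t_g^*$ is inspected, then $t_g^*\in T^0$. Otherwise $t_g^*<u_g$, and $t_g^*$ lies in a node $v$ that is inspected but not retained. Let $t'\in T^0$ be the larger of $\ell_g$ and the left endpoint of $v$. The records of cell $g$ with values in $(t',t_g^*]$ lie in its window and in $v$. By \eqref{eq:move}, $\err_g(t')\lesssim R(\log N)$.
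\end{proof}

\section{Details: \Prune}

We first record how searches divide a set of records.

\begin{lemma}\label{lem:cuts}
Let $\Phi(t)$ count the points of a multiset that are at most $t$. Let $T$ be a list containing $t^*$, let $\lambda>0$, and suppose $\Phi(t^*)\le J\lambda$. Suppose that the search problems $(\Phi(t)-j\lambda)_{t\in T}$, $j\in[J]$, are all answered with loss at most $\delta$. Then either $\Phi(t^*)\le\lambda+\delta$, or some returned point $t\le t^*$ satisfies $\Phi(t^*)-\Phi(t)\le\lambda+2\delta$.
\end{lemma}

\begin{proof}
If $\Phi(t^*)>\lambda+\delta$, let $j$ be the largest integer with $j\lambda+\delta<\Phi(t^*)$. Then $j\in[J]$. In problem $j$ the value at $t^*$ exceeds $\delta$, while the value just before the returned index does not. So the returned point $t$ is at most $t^*$. Moreover $\Phi(t)\ge j\lambda-\delta\ge\Phi(t^*)-\lambda-2\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
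\emph{Algorithm.}
\begin{enumerate}
\item Run \Windows{} at cost $b/L$ with $p=1/M$. Put $W=2e+6\Delta$ and $\lambda=W/L^3$. Call a record \emph{crowded} if it lies in more than $d/L^7$ windows.
\item Let $\Phi(t)$ count the crowded records with value at most $t$. Using \Repair{} at cost $b/L$ with $p=1/M$, solve the problems $(\Phi(t)-j\lambda)_{t\in T^0}$ for $1\le j\le\lceil cL^{10}\rceil$.
\item Let $\Phi_g(t)$ count the uncrowded records in the window of $g$ with value at most $t$. Using \Repair{} at cost $b/L$ with $p=1/M$, solve the problems $(\Phi_g(t)-j\lambda)_{t\in T_g}$ for $g\in[G]$ and $1\le j\le L^3$. Skip this step if $d<L^7$, since then every $\Phi_g$ vanishes.
\item Let $T_g'$ consist of $\ell_g$, $u_g$, the points returned in Step 2, and the points returned for $g$ in Step 3. Indices past the end of a list are discarded.
\end{enumerate}
We have $|T_g'|\le3cL^{10}$. This is at most $\sqrt M$, because $c\le M^{1/4}$ and because $3L^{10}\le M^{1/4}$ when $M\ge c_0^4$ and $c_0$ is large.

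\emph{Privacy.} Given the endpoints, whether a record is crowded depends on that record alone. All counts therefore have sensitivity $1$. In Step 2 we take $Q=D=\lceil cL^{10}\rceil$. In Step 3 a record contributes to at most $d/L^7$ of the functions $\Phi_g$, so we take $Q=GL^3$ and $D=2d/L^4$. The total cost is $3b/L$.

\emph{Accuracy.} Suppose all three steps succeed, which has probability at least $1-3/M$. Recall that $\gamma\in\{1/2,1\}$ and $\log c\le L$. In Step 1, $\Delta\lesssim R(dL^2)\le L^2R(d)$. Hence
\[\lambda\lesssim(e+R(d))/L .\]
Since $c\le\sqrt d$ and $L\le30\log_2d$, the loss in Step 2 is at most
\[\delta_1\lesssim R(cL^{11}\log d)\lesssim R(d/L^2)\le R(d)/L .\]
In Step 3 we have $\log(MQ/(Dp))\le\log(M^2cL^7)\lesssim L$, so its loss is at most
\[\delta_2\lesssim R\big((d/L^4)\cdot L\cdot L\big)\le R(d)/L .\]

Each window has at most $W=L^3\lambda$ records. By counting pairs of a record and a window that contains it, there are at most $GW/(d/L^7)=cL^{10}\lambda$ crowded records. So Lemma~\ref{lem:cuts} applies in both steps.

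Fix $g$, and let $t_g^*\in T_g$ be the point of error at most $e$ that is bracketed in Step 1. If $t_g^*=u_g$, it belongs to $T_g'$. Otherwise let $t'$ be the largest point of $T_g'$ that is at most $t_g^*$. Then $\ell_g\le t'\le t_g^*<u_g$, so all records of cell $g$ with values in $(t',t_g^*]$ lie in its window. By Lemma~\ref{lem:cuts}, at most $\lambda+2\delta_1$ of them are crowded and at most $\lambda+2\delta_2$ are uncrowded. Now \eqref{eq:move} gives $\err_g(t')\le e+C(e+R(d))/L$.
\end{proof}

\section{Details: \TM}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) We may assume $c_0\ge4$. Add empty cells, if needed, so that $c\ge c_0/\beta$. Then $\log c$ is at most a constant times the original $\log(G/(d\beta))$. It suffices to achieve error $CR(d\log c+\log N)$ at cost $8b$ with failure probability at most $4/c$, since $b$ can afterwards be replaced by $b/8$.

Run \Shared{} and set $T_g=T^0$ for all $g$. Except with probability $2/G$, these lists are $e_0$-good with $e_0=CR(\log N)$.

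\emph{Case 1: $c>\sqrt d$ or $\log_2N>d^2$.} Run \Windows{} at cost $b$ with $p=1/c$, and output the points $\ell_g$. The error is at most $e_0+CR(d\log(c|T^0|))$. The inequality $d\log x\le d\log d+x$, with $x=\lceil\log_2N\rceil$, gives
\[d\log(c|T^0|)\lesssim d\log c+d\log d+\log N .\]
In this case $d\log d\lesssim d\log c+\log N$, and the claim follows.

\emph{Case 2: $c\le\sqrt d$ and $\log_2N\le d^2$.} Now $B\le d^{9/2}$, so $|T^0|\le d^{15}$. Let $L_0$ be the least power of two with $2^{L_0}\ge d^{15}$. Then $2^{L_0}\le d^{30}$. Apply \Prune{} with $L_i=L_0/2^i$ for $i=0,1,\dots$, as long as $2^{L_i}\ge c^4$.

The $L_i$ are distinct powers of two, so $\sum_i1/L_i\le2$. These rounds therefore cost at most $6b$ and fail with total probability at most $6/c^4$. They end with $e$-good lists of size below $c^4$, where
\[e+R(d)=(e_0+R(d))\prod_i(1+C/L_i)\lesssim R(\log N)+R(d).\]
A final call of \Windows{} at cost $b$ with $p=1/c$ gives error at most $e+CR(d\log c)$. The total cost is at most $8b$, and the total failure probability is at most $2/G+6/c^4+1/c\le4/c$.

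There are at most $1+\log_2L_0$ pruning rounds. Each call of \Repair{} makes $O(Q)$ searches, and \Shared{} inspects at most $B^3$ nodes. This gives the bound on the running time.

(b) If $G/d\le N$, use (a). Otherwise run \Search{} on $(F_g(t)-\tau_g)_{1\le t<N}$ for each cell, at cost $b/(2d)$ and with $p=\beta$. The loss of this problem is exactly $\err_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $\log_2N>G^2$, Theorem~\ref{thm:upper}(a) with $d=G$ and $\beta=1/G$ already gives error $CR(\log N)$.

Otherwise take $d=G$, add $G$ empty cells and run \Shared{} at cost $b/2$. It fails with probability at most $1/G$, and $|T^0|\le1024G^9$. The points of $T^0$ and the gaps between them cut $[N]$ into at most $2|T^0|+1$ pieces. A balanced binary tree on these pieces has at most $G^{11}$ nodes and at most $11\log_2G$ levels.

For each node, run the counting mechanism after replacing $A_i$ by $\emptyset$ for all records whose values lie outside that node. Replacing a record affects at most two nodes per level, so the cost is at most $b/2$. All runs succeed except with probability $1/G$.

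For $t\in T^0$, each finite quantity among $n_g$, $F_g(t)$ and $F_g(t-1)$ is a sum of $O(\log G)$ node counts. Hence $\err_g(t)$ can be estimated within $CE\log G$. For each cell, output the point of $T^0$ with the smallest estimate.
\end{proof}

\section{Details: Lower Bounds}\label{app:lower}

Write $I(\cdot\,;\cdot)$ for mutual information and $\kl$ for the divergence between Bernoulli laws. We use the elementary bound $\kl(3/4\,\|\,1/K)\ge(\log K)/C$ for $K\ge2$.

\begin{lemma}\label{lem:info}
Let a data set be a function of independent variables $V_1,\dots,V_q,U$. Suppose that changing $V_u$ alone changes at most $S_u=S_u(U)$ records. Then the output $Z$ of a mechanism of cost $b$ satisfies
$I(V_1,\dots,V_q;Z)\le b\sum_u\mathbb E\,S_u^{1/\gamma}$.
\end{lemma}

\begin{proof}
By the chain rule and independence, the left side is at most $\sum_uI(V_u;Z\mid V_{-u},U)$. By convexity, the $u$-th term is at most the expected divergence between the output laws for two independent values of $V_u$. Now apply Lemma~\ref{lem:basic}(iii).
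\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we may assume $k+1\le R(H)$ for the relevant $H$. Put $s=\lfloor2k\rfloor+2\le2(k+1)$. The constructions below use at most $(c+3)s\le n$ records.

Fill the remaining places with pairs of records that have the values $1$ and $N$ and the same fixed categories. Such pairs do not change any rank error. One fixed leftover record changes the errors by at most $1/2$. Since $s/2-1/2>k$, any answer with error at least $s/2$ before filling has error above $k$ afterwards.

(a) For each $v\in[c]$, take $s$ records with value $1$ and with category $v$ in every characteristic. Add $3s$ copies of a record $V$ drawn uniformly from $\{2,\dots,N\}\times[c]^d$. In a cell containing $V$, every answer other than its value has error at least $s$. In every other cell, every answer other than $1$ has error at least $s/2$.

So the output determines $V$ with probability at least $0.9$. With $K=(N-1)c^d$, data processing and Lemma~\ref{lem:info} give
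\[b(3s)^{1/\gamma}\ge I(V;Z)\ge\kl(3/4\,\|\,1/K)\ge\Hall/C .\]

(b) A \emph{spike} is a group of $s$ identical records. In a cell with exactly one spike, every answer other than its value has error $s/2$. The mechanism must therefore output that value with probability at least $0.9$.

\emph{First construction.} Use one spike with fixed categories and a value uniform on $[N]$. As in (a),
\begin{equation}\label{eq:lb1}
b\,s^{1/\gamma}\ge(\log N)/C .
\end{equation}

\emph{Second construction.} Let $q=\max\{1,\min(\lfloor c/16\rfloor,\lfloor N/2\rfloor)\}$. Then $2q\le\min(c,N)$ and $\log\min(c,N)\lesssim\log(2q)$. Use $2q$ spikes with the values $1,\dots,2q$. For $u\in[q]$ and $j\in[d]$, let $V_{u,j}$ be a uniformly random ordered pair of distinct categories, all independent. It gives the categories of spikes $2u-1$ and $2u$ in characteristic $j$. Put $V_u=(V_{u,j})_{j\in[d]}$.

Choose a spike and a characteristic $j$ uniformly at random, and let $u$ be the index of the pair to which the spike belongs. Say there is a \emph{match} if the output for the cell of characteristic $j$ that contains this spike equals the value of the spike. The spike is alone in that cell with probability at least $1-2(q-1)/c\ge7/8$. So a match has probability at least $0.9\cdot7/8>3/4$.

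Now suppose that the cell is instead looked up using an independent copy of $V_{u,j}$. The value of the spike is then uniform on $[2q]$ and independent of the cell and the output. A match then has probability at most $1/(2q)$. Independence of the $V_{u,j}$, data processing and convexity give
\[I(V_1,\dots,V_q;Z)\ge\sum_{u,j}I(V_{u,j};Z)\ge qd\;\kl\Big(\frac34\,\Big\|\,\frac1{2q}\Big).\]
Changing $V_u$ changes at most $2s$ records. By Lemma~\ref{lem:info},
\begin{equation}\label{eq:lb2}
b\,(2s)^{1/\gamma}\ge d\log\min(c,N)/C .
\end{equation}
Together, \eqref{eq:lb1} and \eqref{eq:lb2} give $s\ge R(\Hcell)/C$.
\end{proof}

\section{Details: Confidence Intervals}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
(a) For all $v$ and $z$,
\[\Pr(\Bin(v+1,\tfrac12)<z)\le\Pr(\Bin(v,\tfrac12)<z)\le\Pr(\Bin(v+1,\tfrac12)<z+1).\]
Hence $r(v+1)-r(v)\in\{0,1\}$, and for any constant $k$ both
\[\tau_L=r(n_g)-1-k\qquad\text{and}\qquad\tau_U=n_g-r(n_g)+1+k\]
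are admissible targets. Duplicate each cell and give the two copies these targets. Apply Theorem~\ref{thm:upper}(b) with parameters $2G$, $2d$ and $\beta/2$, and let $k$ be its error bound rounded up. This bound does not depend on the targets. Output the interval between the two answers $\ciL$ and $\ciU$.

Fix $g$. With probability at least $1-\beta$, both errors are at most $k$. Then
\[F_g(\ciL-1)\le r-1,\qquad F_g(\ciU)\ge n_g-r+1,\]
\[F_g(\ciL)\ge r-2k-1,\qquad F_g(\ciU-1)\le n_g-r+2k+1 .\]
Since $r\le(n_g+1)/2$, the first line gives $\ciL\le\ciU$. The second line gives the stated containment.

On the same event, $\ciL>m_g$ implies that fewer than $r$ records of the cell are at most $m_g$. Likewise, $\ciU<m_g$ implies that fewer than $r$ of them are at least $m_g$. Given $n_g$, each of these two counts is binomial with success probability at least $1/2$. So each is below $r$ with probability at most $(\alpha-\beta)/2$, and the coverage is at least $1-\alpha$.

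(b) \emph{Upper bound.} Every point is $1/2$-central, so we may assume that $n/c$ exceeds a large constant. Then $n_g\ge n/(4c)$ with probability at least $0.99$. By Hoeffding's inequality, $|r-n_g/2|\le C_\alpha\sqrt{n_g}$. So with probability at least $0.99$, both endpoints have rank error at most $2k+1+C_\alpha\sqrt{n_g}$ for the target $n_g/2$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of the cell is uniformly within $C/\sqrt{n_g}$ of that of $P_g$, with probability at least $0.99$. On these three events the spread is at most $C_\alpha(n_g^{-1/2}+k/n_g)$, which has the claimed order.

\emph{Lower bound.} Suppose that the left endpoint is $w$-central with probability at least $0.9$ for each cell and each population in the class. We may assume $0<w\le1/8$. Let $P_0$ have independent uniform categories and an independent value uniform on $\{1,N\}$.

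First modify $P_0$ within one cell, so that the value $1$ has conditional probability $\frac12+2w$ or $\frac12-2w$. The only $w$-central point is then $1$ or $N$, respectively. The divergence between the two sample distributions is at most $Cnw^2/c$. Pinsker's inequality gives $w\ge\sqrt{c/n}/C$.

Next use the two constructions from the proof of Theorem~\ref{thm:lower}(b), with each spike now an atom of probability $\pi=4w/c$. The remaining probability is distributed as $P_0$. There are at most $c$ spikes, so $P_0$ keeps weight at least $1/2$ and every cell has probability at least $1/(2c)$.

A cell with exactly one spike has probability at most $3/(2c)$. For any point other than the value of that spike, one of the two probabilities in the definition of centrality is on the wrong side of $1/2$ by at least
\[\frac{\pi/2}{3/(2c)}=\frac{4w}3>w .\]
So the mechanism must again output the value of the spike with probability at least $0.9$, and the lower bounds on mutual information are unchanged.

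In Lemma~\ref{lem:info}, let $U$ specify the mixture component of each record and the draws from $P_0$. Then each $S_u$ is binomial with mean at most $x=2n\pi$, so $\mathbb E\,S_u^{1/\gamma}\le x^{1/\gamma}+x$. In place of \eqref{eq:lb1} and \eqref{eq:lb2} we obtain $b(x^{1/\gamma}+x)\ge\Hcell/C$. Since $\Hcell/b\ge1$, it follows that $x\ge R(\Hcell)/C$. That is, $w\ge cR(\Hcell)/(Cn)$.
\end{proof}

\end{document}
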